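# Lossless Recompilation of Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

Incremental recompilation (Gogic, Papadimitriou and Sideri, 1998) maintains a Horn upper bound of a changing knowledge base by alternating updates with Horn envelopes. We ask how much this loses in comparison with a single compilation of the true knowledge base. Under Winslett's semantics, with Horn updates, *it loses nothing*, however many and however large the updates are. More generally, for every Boolean fragment defined by closure properties (every co-clone), Winslett's update by a formula is lossless if and only if the formula belongs to the fragment. Among Katsuno–Mendelzon operators that ignore and preserve irrelevant variables, Winslett's is the only one that is lossless for 2CNF, and the only one that is lossless for both Horn and dual Horn formulas. We obtain polynomial-time *exact* inference after any sequence of Winslett updates, provided that the initial formula, the updates and the query are all 2CNF or all affine. Assuming P ≠ NP, we determine all fragments for which this is possible. Finally, if any one non-Horn relation is admitted as an update alongside Horn clauses, inference from the Horn upper bound becomes PSPACE-complete, while exact inference is only coNP-complete.

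## 1. Introduction

In the *knowledge compilation* of Selman and Kautz (1996), a propositional formula $\Gamma$ is approximated from above by its Horn envelope $\overline{\Gamma}$, the strongest Horn formula that it implies. This approximation has an exact meaning, since $\Gamma$ and $\overline{\Gamma}$ give the same answer to every Horn query. Gogic, Papadimitriou and Sideri (1998) made the idea dynamic. In their *incremental recompilation* the original formula is discarded. When an update arrives, it is applied to the current upper bound, and the result is replaced by its envelope. A lower bound is maintained similarly, with Horn cores.

The exact meaning seems to be gone. Every envelope introduces spurious models, later updates move them around, and later envelopes combine them into new ones. Gogic et al. caution that their bounds need not be the bounds of any natural formula. They expect the bounds to loosen over time, and they leave their quality to experiment. We ask the question mathematically: *When does recompiling after every update give the same upper bound as carrying out all updates exactly and compiling once at the end?*

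Loss is certainly possible. Start with $x\&y\&\neg z$, and update by $\neg x\vee\neg y$ in the formalism of Winslett (1988). The models are now $100$ and $010$, and the envelope adds $000$. A second update, by $x\vee y\vee z$, leaves the true models alone but can move the spurious one to $001$. The true knowledge base still implies $\neg z$, and the upper bound does not.

The second update in this example is not Horn, and we show that this is the only thing that can go wrong. *If all updates are Horn, then under Winslett's semantics the upper bound is at every step exactly the Horn envelope of the true knowledge base.* The same holds for 2CNF, for systems of linear equations modulo 2, and for every other Boolean fragment defined by closure properties (Theorem 3). For 2CNF and linear equations each step can also be carried out in polynomial time, for updates of any size, on a representation whose size is polynomial in the number of variables (Theorem 4). In these fragments recompilation is therefore efficient, inductive, and exact for queries in the fragment. Gogic et al. found Winslett's formalism attractive because it keeps their two bounds in order. We show that losslessness characterizes it within a broad class of formalisms (Theorem 6).

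The closest earlier work is that of Creignou, Ktari and Papini (2018), who study a single update followed by closure in a fragment, and determine which rationality postulates survive. Creignou, Haret, Papini and Woltran (2026) prove representation theorems for update within such fragments. We know of no earlier result showing that the iterated operation agrees with the exact one. Our notion of losslessness is an instance of *completeness* in abstract interpretation, and its reformulation through weakest preconditions is standard there (Giacobazzi, Ranzato & Scozzari, 2000). What is new is that minimum-change update has this property.

As for complexity, Eiter and Gottlob (1992) showed that inference after one Winslett update is coNP-complete for Horn formulas, and polynomial if the update is also of bounded size. Inference from minimal models, classified by Cadoli and Lenzerini (1994) and by Durand, Hermann and Nordh (2012), is the case of one update of the all-zero assignment. Revision in the sense of Dalal or Satoh remains intractable for 2CNF (Creignou, Pichler & Woltran, 2018). Gogic et al. mention a 2CNF variant of their own scheme, with no claim of exactness.

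Our results have limits. They concern the upper bound; the lower bound does deteriorate (Section 4.2). In the Horn case, lossless does not mean efficient, and indeed the hardness result of Eiter and Gottlob carries over to the upper bound. Finally, the main theorem is specific to two-valued variables (Section 4.3).

## 2. Negative Results

We identify a formula with its set of models. A formula is *closed* under a Boolean function $h$ of $k\ge1$ arguments if applying $h$ bitwise to any $k$ models yields a model. A *fragment*, or co-clone, is the class $\mathcal L$ of all formulas closed under a given family of functions. The family may be taken to be a *clone*, that is, to contain the projections and be closed under composition. The Horn, dual Horn, 2CNF and affine fragments arise from $\wedge$, $\vee$, ternary majority and $x\oplus y\oplus z$, respectively. Every fragment contains the equivalences $x\leftrightarrow y$ and is closed under conjunction. The *envelope* $\overline\Gamma$ is the least member of $\mathcal L$ containing $\Gamma$.

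An assignment $c$ is *between* $a$ and $d$ if it agrees with $a$ and $d$ wherever they agree with each other. A *repair* of $a$ with respect to $\phi$ is a model $d$ of $\phi$ such that no other model of $\phi$ is between $a$ and $d$. We write $a+\phi$ for the set of repairs. Winslett's update is
$$\Gamma+\phi=\bigcup_{a\in\Gamma}(a+\phi),$$
and '+' has this meaning everywhere except in Section 4.1. We shall often use the fact that *for every $a$ and every model $d$ of $\phi$, some repair of $a$ is between $a$ and $d$*.

Given $\Gamma_0$ and updates $\phi_1,\dots,\phi_m$, the true knowledge bases $\Gamma_i$ and the upper bounds $U_i$ are
$$\Gamma_i=\Gamma_{i-1}+\phi_i,\qquad U_0=\overline{\Gamma_0},\qquad U_i=\overline{U_{i-1}+\phi_i}.$$

**Definition:** An update $\phi$ is *lossless* for $\mathcal L$ if $\overline{\overline\Gamma+\phi}=\overline{\Gamma+\phi}$ for every formula $\Gamma$. Here $\Gamma$ may involve variables that do not occur in $\phi$.

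**Theorem 1:** If $\phi\notin\mathcal L$, then $\phi$ is not lossless for $\mathcal L$.

**Proof:** Let $x$ be the vector of variables of $\phi$, let $x'$ be a new copy, and put $\Gamma=\phi(x)\&(x\leftrightarrow x')$. Then $\Gamma+\phi=\Gamma$, so $\overline{\Gamma+\phi}$ implies $x\leftrightarrow x'$. Since $\phi\notin\mathcal L$, it is satisfiable, and $\overline\Gamma$ contains some $(a,a)$ with $a\notin\phi$. The repairs of this assignment have the form $(c,a)$ with $c\ne a$. □

In the Horn fragment the damage is computational as well. One non-Horn relation makes the approximation harder to query than the knowledge base it approximates, unless coNP = PSPACE (see the Appendix for the proof).

**Theorem 2:** Let $\mathcal L$ be the Horn fragment, and fix any non-Horn relation $R$. Suppose we are given a Horn formula $\Gamma_0$, a Horn clause $\psi$, and updates $\phi_1,\dots,\phi_m$, each of which is a Horn clause of at most three literals or an application of $R$ to distinct variables. Then:

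(i) Deciding whether $U_m\models\psi$ is PSPACE-complete.

(ii) Deciding whether $\Gamma_m\models\psi$ is coNP-complete. □

## 3. Lossless Recompilation

We now prove the converse of Theorem 1. The idea is easiest to see for Horn formulas. Suppose that $a$ and $b$ are true models, and that the spurious model $a\wedge b$ has a repair $c$. Repair $a$ by moving it toward $c$, and do the same with $b$. The meet of the two results is a model of the update, and it is between $a\wedge b$ and $c$. By minimality it *is* $c$. So the envelope of the true update already contains $c$.

This argument works for all monotone closure functions, and the others need different ideas. We use the following consequence of Post's classification of clones, which is checked in the Appendix.

**(P)** *Every Boolean clone is generated by its monotone members together with those of the following functions that it contains: $\neg x$, $\;x\oplus y\oplus z$, $\;x\wedge(y\vee\neg z)$, $\;x\vee(y\wedge\neg z)$.*

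Define the *counterfactual* $\phi>\psi$ to be the set of assignments $a$ with $a+\phi\subseteq\psi$.

**Theorem 3:** Let $\mathcal L$ be any Boolean fragment.

(i) If $\phi,\psi\in\mathcal L$, then $(\phi>\psi)\in\mathcal L$.

(ii) Every $\phi\in\mathcal L$ is lossless for $\mathcal L$.

(iii) If $\phi_1,\dots,\phi_m\in\mathcal L$, then $U_m=\overline{\Gamma_m}$, for every initial formula $\Gamma_0$.

**Proof:** For each fragment, (i) and (ii) are equivalent. Assume (i) and put $\psi=\overline{\Gamma+\phi}$. Then $\phi>\psi$ contains $\Gamma$, and hence $\overline\Gamma$. This gives $\overline{\overline\Gamma+\phi}\subseteq\psi$, and the opposite inclusion is clear. Conversely, assume (ii) and put $\Gamma=(\phi>\psi)$. Then $\overline\Gamma+\phi\subseteq\overline{\Gamma+\phi}\subseteq\psi$, so $\overline\Gamma=\Gamma$. Part (iii) follows from (ii) by induction.

It therefore suffices to show, for each function $h$ allowed by (P), that if $\phi$ and $\psi$ are closed under $h$ then so is $\phi>\psi$. We may assume that $\phi$ is satisfiable, since otherwise $\phi>\psi$ contains every assignment.

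*Case 1: $h$ is monotone.* Let $a_1,\dots,a_k\in(\phi>\psi)$, and let $c$ be a repair of $a=h(a_1,\dots,a_k)$. Choose a repair $d_i$ of $a_i$ between $a_i$ and $c$, and put $d=h(d_1,\dots,d_k)$. Each $d_i$ satisfies $\phi\&\psi$, so $d$ does too. At a variable where $a$ and $c$ are both 1 we have $d_i\ge a_i$ for all $i$, so $d$ is 1. At a variable where both are 0 we have $d_i\le a_i$ for all $i$, so $d$ is 0. Thus $d$ is a model of $\phi$ between $a$ and $c$. Hence $c=d\in\psi$.

*Case 2: $h=\neg x$.* Complementing all bits preserves $\phi$, $\psi$ and betweenness, and so it preserves $\phi>\psi$.

*Case 3: $h=x\oplus y\oplus z$.* By the first paragraph, it is enough to prove (ii) for the affine fragment.

Write $\phi$ as $Ax=b$ over GF(2), and fix a maximal independent set $I$ of columns of $A$. For $j\notin I$, let $v_j$ be the unique vector in the kernel of $A$ that is 1 at $j$ and 0 at the other positions outside $I$. These vectors form a basis of the kernel. Define a bipartite graph on the variables by joining $j\notin I$ to $i\in I$ when $v_j$ is 1 at $i$, and call its connected components *blocks*. Each $v_j$ is supported in one block, so $\phi$ is the conjunction of its projections $\phi_B$ to the blocks $B$. In particular, if $a$ satisfies $\phi_B$, then no repair of $a$ changes $B$.

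**Claim 1:** If $a$ violates $\phi_B$ and $j\in B\setminus I$, then two repairs of $a$ differ by exactly $v_j$.

This is a relative of Lehman's (1964) theorem that a connected matroid is determined by its circuits through one element. We prove it by the usual shortest-path exchange argument.

*Proof:* Translating by $a$, we may assume $a=0$. A solution whose support is an independent set of columns is then a repair, since no other solution is supported within that set. Let $c$ be the solution supported in $I$. Since $0$ violates $\phi_B$, the support of $c$ meets $B$. Take a shortest path
$$i_0,\ j_1,\ i_1,\ \dots,\ i_{r-1},\ j_r=j$$
from the support of $c$ to $j$. Among the vectors $c,v_{j_1},\dots,v_{j_r}$, exactly $c$ and $v_{j_1}$ are 1 at $i_0$, and exactly $v_{j_s}$ and $v_{j_{s+1}}$ are 1 at $i_s$ for $s\ge1$. Otherwise there would be a shorter path.

Hence, for $0\le t\le r$, the solution $c_t=c\oplus v_{j_1}\oplus\dots\oplus v_{j_t}$ is supported in
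$$I_t=(I\setminus\{i_0,\dots,i_{t-1}\})\cup\{j_1,\dots,j_t\}.$$
This set is independent. Indeed, a nonzero kernel vector supported in $I_t$ would be a sum of some of $v_{j_1},\dots,v_{j_t}$. If $v_{j_s}$ is the first summand, the sum is 1 at $i_{s-1}\notin I_t$, a contradiction. So $c_{r-1}$ and $c_r$ are repairs, and they differ by $v_j$. □

Now let $\Gamma$ be any satisfiable formula (the unsatisfiable case is trivial), and let $Y$ be the union of the blocks $B$ with $\Gamma\not\models\phi_B$. We show that
$$\overline{\Gamma+\phi}=(\exists Y\,\overline\Gamma)\,\&\,\phi.\tag{1}$$
Repairs of models of $\Gamma$ change only variables in $Y$, and projection commutes with affine hulls. So the left side is contained in $\phi$, and its projection outside $Y$ equals that of $\overline\Gamma$. By Claim 1 it is invariant under adding $v_j$, for each $j\in Y\setminus I$. Any two models of $\phi$ that agree outside $Y$ differ by a sum of such vectors, and (1) follows.

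Since $\Gamma$ and $\overline\Gamma$ imply the same formulas $\phi_B$, replacing $\Gamma$ by $\overline\Gamma$ does not change the right side of (1). This is (ii).

*Case 4: $h=x\wedge(y\vee\neg z)$.* The dual function is treated symmetrically. The formulas closed under $h$ are exactly the conjunctions of negative clauses, positive unit clauses and equivalences $x_i\leftrightarrow x_j$ (Creignou, Kolaitis & Zanuttini, 2008). In particular they are Horn.

View an assignment as its set of true variables. Let $Z$ be the set of variables true in all models of $\phi$, and put two variables in the same *class* if they are equal in all models of $\phi$. By the form of $\phi$:

(†) Every union of classes that contains $Z$ and is contained in a model of $\phi$ is a model of $\phi$.

Let $a_1,a_2,a_3\in(\phi>\psi)$ and $a=h(a_1,a_2,a_3)$. Suppose that a repair $c$ of $a$ violates a conjunct $\chi$ of $\psi$. We obtain a contradiction by finding a repair of some $a_t$ that violates $\chi$.

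Let $d$ be a repair of $a_1$ between $a_1$ and $c$. Since $a\subseteq a_1$, the model $c\cap d$ of $\phi$ is between $a$ and $c$. Hence $c\subseteq d$. If $\chi$ is a negative clause, then $d$ violates it.

Otherwise $\chi$ is $x_j$ or $x_i\leftrightarrow x_j$, where $j\notin c$ and, in the second case, $i\in c$. If $j\notin d$, then again $d$ violates $\chi$. So assume that the class $K$ of $j$ is contained in $d$. By (†), $c\cup K$ is a model of $\phi$. It cannot be between $a$ and $c$, so there is some $j'\in K\setminus a$.

Suppose first that $\chi$ is $x_j$, or that $i\in Z$. As $h(1,1,1)=1$, some $a_t$ omits $j'$. The model $Z$ also omits $j'$. A repair of $a_t$ between $a_t$ and $Z$ therefore omits $j'$, hence omits $j$, and violates $\chi$.

In the remaining case, the class $K'$ of $i$ is disjoint from $Z$. By (†), $c\setminus K'$ is a model of $\phi$. It cannot be between $a$ and $c$, so there is some $i'\in K'\cap a$. Since $a$ gives different values to $i'$ and $j'$, so does some $a_t$. By (†), both $Z\cup K$ and $Z\cup K'$ are models of $\phi$, and one of them agrees with $a_t$ at both $i'$ and $j'$. A repair of $a_t$ between $a_t$ and that model gives different values to $i'$ and $j'$, hence to $i$ and $j$. It violates $\chi$. □

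Thus the upper bound contains all that is needed to answer future queries in the fragment, after future updates in the fragment. To use this we must compute one step. For $k\ge2$, let $\mathcal H_k$ be the fragment of conjunctions of unit clauses, implications $x\to y$, and negative clauses with at most $k$ literals. Its dual is obtained by negating all variables.

**Theorem 4:** Let $\mathcal L$ be the affine fragment, 2CNF, or $\mathcal H_k$ or its dual for a fixed $k$, with formulas given by equations or clauses of the corresponding kind. For $\Gamma,\phi\in\mathcal L$ on $n$ variables, $\overline{\Gamma+\phi}$ can be computed in polynomial time, with $O(n)$ equations, $O(n^2)$ clauses or $O(n^k)$ clauses, respectively. Consequently, for $\Gamma_0,\phi_1,\dots,\phi_m,\psi\in\mathcal L$, whether $\Gamma_m\models\psi$ can be decided in time polynomial in the total size of the input.

**Proof:** In the affine case we evaluate (1) by Gaussian elimination, returning false if $\Gamma$ or $\phi$ is unsatisfiable.

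In the other cases, with $k=2$ for 2CNF, the permitted clauses are closed under resolution. So every prime implicate of $\phi$ has at most $k$ literals. We use this much as it is used in closed-world reasoning (Cadoli & Lenzerini, 1994). A *term* is a consistent, possibly empty, conjunction of literals.

**Claim 2:** A term $\tau$ holds in some model of $\Gamma+\phi$ if and only if there is a term $\sigma$ of at most $(k-1)|\tau|$ literals such that $\Gamma\&\sigma$ and $\phi\&\sigma$ are satisfiable and $\phi\&\sigma\models\tau$.

*Proof:* Given $\sigma$, take $a\models\Gamma\&\sigma$ and $d\models\phi\&\sigma$. A repair of $a$ between $a$ and $d$ satisfies $\phi\&\sigma$, and hence $\tau$.

Conversely, let $c\models\tau$ be a repair of $a\in\Gamma$, and let $\rho$ consist of the literals true in both $a$ and $c$. Then $c$ is the only model of $\phi\&\rho$. For each literal $\ell$ of $\tau$ that is not in $\rho$, the clause $\rho\to\ell$ therefore contains a prime implicate of $\phi$. This implicate includes $\ell$, because $c$ satisfies it. So $\ell$ follows from $\phi$ and at most $k-1$ literals of $\rho$. The same is trivially true if $\ell$ is in $\rho$. Let $\sigma$ collect these literals of $\rho$. □

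The envelope is the conjunction of all permitted clauses implied by $\Gamma+\phi$. There are $O(n^k)$ candidates, and Claim 2 decides each by polynomially many Horn, dual Horn or 2CNF satisfiability tests.

The size bounds depend only on $n$, so $U_m$ can be computed in polynomial time. By Theorem 3(iii), $\Gamma_m\models\psi$ if and only if $U_m\models\psi$. □

## 4. Discussion

Theorem 4 also gives polynomial-time inference in every fragment contained in one of those it names. Unless P = NP, there are no further cases (see the Appendix for the proof).

**Theorem 5:** Let $\mathcal L$ be a Boolean fragment contained in none of the fragments of Theorem 4. Then deciding whether $\Gamma+\phi\models\psi$, for CNF formulas $\Gamma,\phi,\psi\in\mathcal L$, is coNP-hard. □

For the Horn fragment this is due to Eiter and Gottlob (1992). In our basic reduction $\Gamma$ and $\phi$ are 2CNF and $\psi$ is one long clause, so Theorem 4 does need its restriction on the query.

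### 4.1 Only One Formalism Is Lossless

The other four model-based formalisms, as Gogic et al. define them, return $\Gamma\&\phi$ whenever it is satisfiable. None of them is lossless for Horn formulas. Take $\Gamma=\{101,010\}$ and $\phi=\neg x_1\&\neg x_2$. All four update $\Gamma$ to $\{001,000\}$, but they update $\overline\Gamma$ to $\{000\}$.

The more serious competitors update each model separately. Call a formalism *ordered* if, for every finite set of variables and every assignment $a$, there is a strict partial order $<_a$ such that $a+\phi$ is the set of $<_a$-minimal models of $\phi$, and $\Gamma+\phi=\bigcup_{a\in\Gamma}(a+\phi)$. Every operator satisfying the postulates of Katsuno and Mendelzon (1991) has this form, by their representation theorem.

Call the formalism *local* if $(a,t)+\phi=(a+\phi)\times\{t\}$ whenever $t$ assigns additional variables that do not occur in $\phi$. This is a weak relevance condition; see Aravanis (2021) on relevance in update. Winslett's formalism is local and ordered. So is the pointwise Hamming-distance operator of Forbus, with or without positive weights on the variables.

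**Theorem 6:** For a local ordered formalism, the following are equivalent:

(a) It is Winslett's.

(b) Every 2CNF update is lossless for 2CNF.

(c) Every Horn update is lossless for the Horn fragment, and every dual Horn update is lossless for the dual Horn fragment.

**Proof:** By Theorem 3, (a) implies (b) and (c). For the converses, we call the members of $a+\phi$ repairs in the given formalism.

First, if $c\ne d$ and $c$ is between $a$ and $d$, then $c<_a d$. To see this, update by the term consisting of the literals true in $c$ and false in $a$. By locality, $c$ is the only repair of $a$, and $d$ also satisfies the term. In particular, a model of $\phi$ is its own unique repair.

So if (a) fails, there are $a,c,d$ with $c<_a d$ and $c$ not between $a$ and $d$. Among the variables on which $c$ and $d$ differ, let $P$ contain those where $a$ agrees with $d$, and $Q$ those where $a$ agrees with $c$. Then $P\neq\emptyset$. Also $Q\ne\emptyset$, since otherwise $d<_a c$.

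*Failure of (b).* Let $e$ agree with $c$ on $P$ and with $d$ elsewhere. The majority of $c,d,e$ is $e$, so $\phi=\{c,d,e\}$ is 2CNF. Since $c$ is between $a$ and $e$, we have $a+\phi=\{c\}$. With one additional variable, put
$$\Gamma=\{(a,0),(d,1),(e,0)\},\qquad\text{so that}\qquad\Gamma+\phi=\{(c,0),(d,1),(e,0)\}.$$
The latter set is closed under majority and omits $(d,0)$. But $(d,0)$ is the majority of the three models of $\Gamma$, so it belongs to $\overline\Gamma+\phi$.

*Failure of (c).* Assume (c). We first note:

(∗) If $\phi$ is Horn and $a'\le a$, then every repair $d'$ of $a'$ is below some repair of $a$.

Indeed, the envelope of $\Gamma=\{(a,0),(a',1)\}$ contains $(a',0)$. So $(d',0)$ is a meet of members of $\Gamma+\phi$, one of which must end in 0.

Condition (c) is symmetric in true and false, so we may assume that some variable $x\in P$ is true in $a$. It is then true in $d$ and false in $c$. Put $b=c\wedge d$ and $a'=a\wedge d$, and consider the Horn update $\{b,c,d\}$. The repairs of $a$ are among $b$ and $c$, and both make $x$ false. By (∗), $d$ is not a repair of $a'$, so $b<_{a'}d$ or $c<_{a'}d$. Since $b$ is between $a'$ and $c$, we have $b<_{a'}d$ in either case.

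Now put $e=b\vee(d\wedge\neg a')$. Then $b\le e\le d$, so $\phi=\{b,e,d\}$ is dual Horn. Since $b$ is between $a'$ and $e$, we have $a'+\phi=\{b\}$. For $\Gamma=\{a',e\}$ this gives $\Gamma+\phi=\{b,e\}$, which is dual Horn and implies $\neg x$. But the dual Horn envelope of $\Gamma$ contains $a'\vee e=d$, which survives the update and makes $x$ true. This contradicts (c). □

In particular, among local ordered formalisms that treat true and false symmetrically, Winslett's is the only one for which all Horn updates are lossless.

### 4.2 Characteristic Models and Cores

The *characteristic models* of a Horn formula $\Gamma$ form the least set $M$ with $\overline M=\Gamma$ (Kautz, Kearns & Selman, 1995). Gogic et al. showed that conjunction is hard in this representation, and took this as an obstacle to using it for updates. For Winslett's update by a Horn formula $\phi$, however, Theorem 3 gives
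$$\overline{\Gamma+\phi}=\overline{M+\phi}.$$
So it suffices to repair the characteristic models and discard each result that is a meet of others. One step takes polynomial time if $\phi$ is a single clause or has a bounded number of variables. The number of characteristic models may still grow from step to step.

The lower bound, which is replaced at each step by a maximal Horn subset (a core) of its update, has no property like Theorem 3.

**Example:** Start with $(x\leftrightarrow x')\&(y\leftrightarrow y')$, and update by $\neg x\vee\neg y$, then by $\neg x$, then by $\neg y$. After the first update the models, in the order $xyx'y'$, are
$$0000,\quad1010,\quad0101,\quad1011,\quad0111.$$
No Horn subset realizes all four values of $x'y'$, because $1011\wedge0101$ and $0111\wedge1010$ are both missing. The later updates do not change $x'y'$. So on $n$ disjoint copies, every choice of cores ends with at most $3^n$ models. The true result is itself Horn and has $4^n$ models, and the upper bound recovers it exactly. □

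### 4.3 Open Problems

Theorem 3 fails for three-valued variables, when change is still measured by the set of variables changed. The sets $\phi=\{00,22\}$ and $\psi=\{22\}$ are closed under minimum, and $\phi>\psi$ contains $12$ and $21$ but not $11$. Which clones on larger domains admit lossless recompilation? A proof of Theorem 3 that avoids Post's classification would probably help.

Theorem 6 concerns all updates in a fragment at once. Other formalisms can be lossless for particular updates; for example, the pointwise Forbus operator agrees with Winslett's on single clauses. It would be interesting to describe the Horn updates that are lossless under Hamming distance.

## Appendix

We use Post's list of Boolean clones, with the names and bases given by Böhler, Creignou, Reith and Vollmer (2003). Statement (P) is trivial for clones of monotone functions. The others are generated as follows:

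- $BF, D, N, N_2$ arise by adding $\neg x$ to the monotone clones $M, D_2, I, I_2$.
- $R_0,R_1,R_2,D_1,L,L_0,L_1,L_2$ arise by adding $x\oplus y\oplus z$ to $M_0,M_1,M_2,D_2,I,I_0,I_1,I_2$.
- $L_3$ is generated by $\neg x$ and $x\oplus y\oplus z$.
- $S_1,S_{12},S_1^k,S_{12}^k$ arise by adding $x\wedge(y\vee\neg z)$ to $S_{11},S_{10},S_{11}^k,S_{10}^k$. The clones $S_0,S_{02},S_0^k,S_{02}^k$ are their duals.

**Theorem 2:** Fix a non-Horn relation $R$. For a Horn formula $\Gamma_0$, a Horn clause $\psi$, and updates that are Horn clauses of at most three literals or applications of $R$ to distinct variables: (i) Deciding $U_m\models\psi$, with Horn envelopes, is PSPACE-complete. (ii) Deciding $\Gamma_m\models\psi$ is coNP-complete.

*Proof of Part* (i): An assignment $a$ belongs to $U_i$ if and only if the set of members of $U_{i-1}+\phi_i$ above $a$ is nonempty and has meet $a$. We can test this by cycling through all assignments and testing membership in $U_{i-1}$ recursively. The recursion has depth $m$, so the problem is in PSPACE.

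For hardness, consider a quantified formula $Q_1x_1\dots Q_nx_n\,\theta$ with $\theta$ in 3CNF. Let $A_i\subseteq\{0,1\}^i$ be the set of assignments to $x_1,\dots,x_i$ that make the rest of the quantified formula true. We use a *marker* variable $p_\ell$ for each literal $\ell$, and variables $t_0,\dots,t_n$. For $\alpha\in\{0,1\}^i$, let $[\alpha]$ be the conjunction of the markers of the $i$ literals true in $\alpha$. Say that $t_i$ is *correct* in a formula $U$ if, for all $\alpha\in\{0,1\}^i$,
$$U\,\&\,[\alpha]\,\&\,t_i\text{ is satisfiable}\iff\alpha\in A_i.$$

The formula $\Gamma_0$ contains the negative clause $\bigvee_{\ell\in C}\neg p_{\neg\ell}$ for each clause $C$ of $\theta$. It also contains unit clauses setting $t_n=1$, all other $t_i=0$, and the auxiliary variables below to their initial values. Thus $t_n$ is correct in $U_0$. A unit clause remains true in the upper bound until its variable occurs in an update.

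For $i=n,\dots,1$ we give a stage of updates such that, if $t_i$ is correct before the stage, then $t_{i-1}$ is correct after it. Markers occur only negatively in the updates, so no repair raises a marker. Hence *a repair satisfies $[\alpha]$ only if the repaired assignment did*. Below, $\alpha$ ranges over $\{0,1\}^{i-1}$, and $p,p'$ stand for $p_{x_i},p_{\neg x_i}$.

*Existential stage.* Update by $t_i\&p\to t_{i-1}$ and then by $t_i\&p'\to t_{i-1}$. If $\alpha0$ or $\alpha1$ is in $A_i$, take a model witnessing this, and repair it by raising $t_{i-1}$. If neither is, the Horn formula
$$[\alpha]\to\big(\neg(t_i\&p)\ \&\ \neg(t_i\&p')\ \&\ \neg t_{i-1}\big)$$
holds before the stage. It is preserved by both updates and, being Horn, by the envelopes. So $t_{i-1}$ is correct.

*Universal stage.* Fix $r,q\in R$ with $r\wedge q\notin R$. Let $c$ be a repair of $r\wedge q$ with respect to $R$ that is between $r\wedge q$ and $q$. Then $r\wedge q<c\le q$, so some position $l$ has $c_l=1$ and $r_l=0$. Introduce variables $u,u'$, initially 1, and vectors of variables $w,w'$, initially $r$. Apply the following updates one at a time:

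1. $\neg t_i\vee\neg p\vee\neg u$, and then $\neg t_i\vee\neg p'\vee\neg u'$.
2. $w_j\to u$ and $w'_j\to u'$, for each $j$ with $r_j=1$ and $q_j=0$.
3. $R(w)$, and then $R(w')$.
4. $w_l\&w'_l\to t_{i-1}$.

**Claim 3:** After this stage, $t_{i-1}$ is correct.

*Proof:* Suppose that $\alpha0,\alpha1\in A_i$. In step 1, repair the two witnessing models by lowering only $u$ and $u'$. This gives a model of $[\alpha]\&\neg u$ and a model of $[\alpha]\&\neg u'$. The upper bound contains their meet, which satisfies $[\alpha]\&\neg u\&\neg u'$ and has $w=w'=r$. From this model, step 2 can lead to $w=w'=r\wedge q$, step 3 to $w=w'=c$, and step 4 to $t_{i-1}=1$, with no change in the markers.

Suppose instead that $\alpha1\notin A_i$; the case $\alpha0\notin A_i$ is symmetric. The Horn formula
$$[\alpha]\to\big(\neg(t_i\&p)\ \&\ u\ \&\ (w=r)\ \&\ \neg t_{i-1}\big)$$
holds before the stage. Consider one of its models that satisfies $[\alpha]$. This model satisfies the unprimed updates of steps 1–3. It also satisfies the update of step 4, since $r_l=0$. The remaining updates can only lower $t_i$ or $p'$, or change $u'$ and $w'$. So the formula is preserved by every update of the stage, and by every envelope. □

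At the end, $U_m\models\neg t_0$ if and only if the quantified formula is false.

*Proof of Part* (ii): A counterexample consists of a model of $\Gamma_0$ and a sequence of repairs, each verifiable in polynomial time. So the problem is in coNP. The analysis of the existential stage remains valid when no envelopes are taken, so the case in which all quantifiers are existential gives coNP-hardness. □

**Theorem 5:** If $\mathcal L$ is contained in none of the fragments of Theorem 4, then deciding $\Gamma+\phi\models\psi$ for CNF formulas in $\mathcal L$ is coNP-hard.

**Proof:** The fragments of Theorem 4 correspond to the clones $L_2$, $D_2$, $S_{10}^k$ and $S_{00}^k$. By Post's list, a clone containing none of these is contained in one of $S_1$, $E$, $N$, or the duals $S_0$, $V$. Here $S_1$ is generated by $x\wedge\neg y$, $E$ by $\wedge$ and the constants, and $N$ by $\neg$ and the constants. Up to duality, we therefore need three reductions.

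Let $\theta$ be a 3CNF formula with clauses $C_1,\dots,C_s$. For each $C_j$ introduce a variable $y_j$, and variables $v_{j1},v_{j2},v_{j3}$ for its three literal occurrences. Let $\Gamma$ consist of the clauses $\neg y_j$, together with $\neg v\vee\neg v'$ for all pairs $v,v'$ of complementary occurrences. Let $\phi$ state that $y_j=v_{j1}=v_{j2}=v_{j3}$ for each $j$, and let $\psi=\neg y_1\vee\dots\vee\neg y_s$.

Repairs are chosen independently on the $s$ quadruples. In a model of $\Gamma$, a quadruple can be repaired to $1111$ exactly when one of its occurrence variables is true. So $\Gamma+\phi\not\models\psi$ exactly when one can select an occurrence from each clause with no two complementary, that is, when $\theta$ is satisfiable. All three formulas are closed under $S_1$.

For $E$, add a new positive literal $z$ to $\psi$ and to every clause of $\Gamma$. The resulting formulas are closed under $\wedge$ and the constants. The update does not change $z$. For $z=1$ the query is true, and for $z=0$ we have the original instance.

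For $N$, replace each clause $C$ of $\Gamma$ and $\psi$ by $(z\vee C)\&(\neg z\vee C')$, where $C'$ is $C$ with all literals negated. The resulting formulas are closed under negation and the constants. For $z=0$ we have the original instance, and for $z=1$ its mirror image. □

## References

Aravanis, T. I. (2021). Relevance in belief update. *Journal of Artificial Intelligence Research*, 72.

Böhler, E., Creignou, N., Reith, S., & Vollmer, H. (2003). Playing with Boolean blocks, part I: Post's lattice with applications to complexity theory. *SIGACT News*, 34(4).

Cadoli, M., & Lenzerini, M. (1994). The complexity of propositional closed world reasoning and circumscription. *Journal of Computer and System Sciences*, 48.

Creignou, N., Haret, A., Papini, O., & Woltran, S. (2026). Representation results for belief update in closed fragments of propositional logic. *Journal of Artificial Intelligence Research*. doi:10.1613/jair.1.20040.

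Creignou, N., Kolaitis, P., & Zanuttini, B. (2008). Structure identification of Boolean relations and plain bases for co-clones. *Journal of Computer and System Sciences*, 74.

Creignou, N., Ktari, R., & Papini, O. (2018). Belief update within propositional fragments. *Journal of Artificial Intelligence Research*, 61.

Creignou, N., Pichler, R., & Woltran, S. (2018). Do hard SAT-related reasoning tasks become easier in the Krom fragment? *Logical Methods in Computer Science*, 14(4).

Durand, A., Hermann, M., & Nordh, G. (2012). Trichotomies in the complexity of minimal inference. *Theory of Computing Systems*, 50.

Eiter, T., & Gottlob, G. (1992). On the complexity of propositional knowledge base revision, updates, and counterfactuals. *Artificial Intelligence*, 57.

Giacobazzi, R., Ranzato, F., & Scozzari, F. (2000). Making abstract interpretations complete. *Journal of the ACM*, 47.

Gogic, G., Papadimitriou, C. H., & Sideri, M. (1998). Incremental recompilation of knowledge. *Journal of Artificial Intelligence Research*, 8.

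Katsuno, H., & Mendelzon, A. O. (1991). On the difference between updating a knowledge base and revising it. *Proceedings of KR-91*.

Kautz, H., Kearns, M., & Selman, B. (1995). Horn approximations of empirical data. *Artificial Intelligence*, 74.

Lehman, A. (1964). A solution of the Shannon switching game. *Journal of the Society for Industrial and Applied Mathematics*, 12.

Selman, B., & Kautz, H. (1996). Knowledge compilation and theory approximation. *Journal of the ACM*, 43.

Winslett, M. (1988). Reasoning about action using a possible models approach. *Proceedings of AAAI-88*.
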